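# PAYING ONLY FOR OUTER STEPS: A SHORT ANALYSIS OF THE METROPOLIS-ADJUSTED LOGISTIC WALK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the Metropolis-adjusted logistic walk of Anonymous (2026), which assigns coefficients in $\{-1,0,+1\}$ online to a fixed sequence of $T$ vectors in the Euclidean unit ball. Their main theorem states that, with probability at least $1-\delta$, every prefix sum has $\ell_\infty$ norm $O(\sqrt{\log(T/\delta)})$, whatever the dimension. We give a shorter proof. A path on the line can move farther than the length of an interval only through steps that have an endpoint outside that interval. Once the Gaussian is known to be invariant, a single second moment bounds the length of these steps for all coordinates and all times. The proof uses no moment generating function, no projection, no classification of coordinates, and no union bound over time. It keeps the leading constant of the original bound, and it allows $T$ to be replaced by the total length of the input.

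## 1 INTRODUCTION

In online vector balancing, an algorithm must give each arriving vector a coefficient before it sees the next one, and it tries to keep every running sum small in $\ell_\infty$ norm. The input is *oblivious* if $\boldsymbol v_1,\dots,\boldsymbol v_T\in\mathbb R^d$, each of Euclidean norm at most one, are fixed before the algorithm makes any random choice.

For coefficients in $\{-1,+1\}$, Alweiss et al. (2021) obtained a logarithmic bound in linear time. Kulkarni et al. (2024) showed that the optimal order is $\sqrt{\log T}$, and Aden-Ali (2026) attained it in linear time. Liu et al. (2022), who allow zero coefficients, introduced the device on which the present walk rests: start an auxiliary state from a Gaussian, preserve its law, and read off each prefix sum as a difference of two states. Smirnov & Vershynin (2026) and Altschuler & Tikhomirov (2026) preserve compactly supported laws using Metropolis steps. Anonymous (2026) combine a Gaussian target, a logistic proposal, and a Metropolis correction.

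For such a walk, a union bound over times and coordinates gives $O(\sqrt{\log(dT/\delta)})$ (Liu et al., 2022, Theorem 4.1). The remaining work is to remove $d$. Following Aden-Ali (2026, Theorem 2), Anonymous (2026) first bound the moment generating function of each prefix sum. They then project onto the span of the vectors seen so far and apply a Chernoff bound with a separate variance for each coordinate. An auxiliary exponential inequality turns the sum of these tails into a trace, and a union bound over time finishes the proof. Another known way to remove $d$, used offline by Karingula & Lovett (2026, footnote 1), separates the rows of the input matrix by their $\ell_1$ norm and counts the large ones. Section 3.2 compares both routes with ours.

Our proof measures the distance that each coordinate travels in steps with an endpoint in the Gaussian tail. In the resulting second moment, coordinate $k$ at step $s$ has weight $\boldsymbol v_s(k)^2$. These weights sum to at most one at each step, so the dimension never enters. Bounding the extremes of a stationary process by its expected movement at high levels is the idea behind Rice's method (see Azaïs & Wschebor, 2009), and our Cauchy–Schwarz step is the one used in the row count above. We are not aware of an earlier use of the resulting argument in discrepancy. The invariance lemma is classical, and we include its proof to keep the note self-contained.

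We now recall the walk and state the theorem with an explicit constant. Here $\mathrm{sigmoid}(z)=1/(1+e^{-z})$, and $\phi_\beta$ is the density of $\mathcal N(0,\beta^2\boldsymbol I_d/4)$. Section 2 contains the entire proof.

---

**Algorithm 1** METROPOLIS-ADJUSTEDLOGISTICWALK$(\boldsymbol v_1,\dots,\boldsymbol v_T,\beta)$ (Anonymous, 2026)

Draw $\mathbf x_0$ with density $\phi_\beta$ and put $\mathbf w_0=0$. For $t=1,\dots,T$:

1. Propose $\varepsilon\in\{-1,+1\}$ with probability $p_t^{\varepsilon}(\mathbf x_{t-1})$, where
$$p_t^{\pm}(\boldsymbol x)=\mathrm{sigmoid}\left(\mp\frac{4\langle \boldsymbol x,\boldsymbol v_t\rangle}{\beta^2-\|\boldsymbol v_t\|_2^2}\right).$$
2. Output $\delta_t=\varepsilon$ with probability
$$\min\left\{1,\ \frac{\phi_\beta(\mathbf x_{t-1}+\varepsilon\boldsymbol v_t)\,p_t^{-\varepsilon}(\mathbf x_{t-1}+\varepsilon\boldsymbol v_t)}{\phi_\beta(\mathbf x_{t-1})\,p_t^{\varepsilon}(\mathbf x_{t-1})}\right\},$$
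and output $\delta_t=0$ otherwise.
3. Put $\mathbf x_t=\mathbf x_{t-1}+\delta_t\boldsymbol v_t$ and $\mathbf w_t=\mathbf x_t-\mathbf x_0=\sum_{s\le t}\delta_s\boldsymbol v_s$.

---

**Theorem 1.1.** *Fix $\beta>1$, $\delta\in(0,1)$, and vectors $\boldsymbol v_1,\dots,\boldsymbol v_T\in\mathbb R^d$ with $\|\boldsymbol v_t\|_2\le1$. Algorithm 1 outputs coefficients $\delta_t\in\{-1,0,+1\}$ such that, with probability at least $1-\delta$,*
$$\max_{t\in[T]}\|\mathbf w_t\|_\infty\le 1+\beta\sqrt{2\log(2T^2/\delta)}. \tag{1}$$

If $T/\delta\ge2$, then $2T^2/\delta\le(T/\delta)^3$, and the right side of (1) is at most $4\beta\sqrt{\log(T/\delta)}$. This is Theorem 1.1 of Anonymous (2026). In the remaining case, $T=1$ and $\delta>1/2$, we have $\|\mathbf w_1\|_\infty\le1$. There the $O(\cdot)$ is read as including an additive constant, as it must be for their explicit bound too.

## 2 ANALYSIS

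### 2.1 PRELIMINARIES

We write $[T]=\{1,\dots,T\}$ and denote the $k$th coordinate of $\boldsymbol x$ by $\boldsymbol x(k)$. Logarithms are natural. For $g\sim\mathcal N(0,\beta^2/4)$ and $c\ge0$, we use the standard estimate
$$\Pr[\,|g|>c/2\,]\le e^{-c^2/(2\beta^2)}. \tag{2}$$
Indeed, the density $f$ of $g$ satisfies $f(c/2+u)\le e^{-c^2/(2\beta^2)}f(u)$ for $u\ge0$. Integrating over $u\ge0$ and doubling gives (2).

### 2.2 THE METROPOLIS STEP

The following lemma is the detailed-balance calculation of Metropolis et al. (1953) and Hastings (1970). It is also Lemma 2.3 of Anonymous (2026).

**Lemma 2.1.** *Each of $\mathbf x_0,\dots,\mathbf x_T$ has density $\phi_\beta$.*

*Proof.* This holds for $\mathbf x_0$. Assume it for $\mathbf x_{t-1}$, write $\boldsymbol v$ for the fixed vector $\boldsymbol v_t$, and let
$$m(\boldsymbol x)=\min\{\phi_\beta(\boldsymbol x)p_t^+(\boldsymbol x),\ \phi_\beta(\boldsymbol x+\boldsymbol v)p_t^-(\boldsymbol x+\boldsymbol v)\}.$$
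At state $\boldsymbol x$, the algorithm outputs $+1$ with probability $m(\boldsymbol x)/\phi_\beta(\boldsymbol x)$ and $-1$ with probability $m(\boldsymbol x-\boldsymbol v)/\phi_\beta(\boldsymbol x)$. The density of $\mathbf x_t$ at $\boldsymbol y$ is therefore
$$\underbrace{m(\boldsymbol y-\boldsymbol v)}_{\delta_t=+1}+\underbrace{m(\boldsymbol y)}_{\delta_t=-1}+\underbrace{\phi_\beta(\boldsymbol y)-m(\boldsymbol y)-m(\boldsymbol y-\boldsymbol v)}_{\delta_t=0}=\phi_\beta(\boldsymbol y).\qquad\square$$

### 2.3 PREFIX SUMS

*Proof of Theorem 1.1.* Let $c=\beta\sqrt{2\log(2T^2/\delta)}$ and $J=[-c/2,c/2]$. Call step $s$ *outer* for coordinate $k$ if $\mathbf x_{s-1}(k)$ or $\mathbf x_s(k)$ lies outside $J$, and let $I_{s,k}$ be the indicator of this event. Lemma 2.1 and (2) give $\mathbb E[I_{s,k}]\le\delta/T^2$.

The segment from $\mathbf x_0(k)$ to $\mathbf x_t(k)$ is covered by the segments from $\mathbf x_{s-1}(k)$ to $\mathbf x_s(k)$ with $s\in[T]$. Each of these has length at most $|\boldsymbol v_s(k)|$, and those that are not outer all lie in $J$. Hence, for every $t$ and $k$,
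$$|\mathbf w_t(k)|\le c+R_k,\qquad\text{where } R_k:=\sum_{s=1}^T|\boldsymbol v_s(k)|\,I_{s,k}. \tag{3}$$
By Cauchy–Schwarz,
$$\mathbb E\left[\sum_{k=1}^dR_k^2\right]\le T\sum_{s=1}^T\sum_{k=1}^d\boldsymbol v_s(k)^2\,\mathbb E[I_{s,k}]\le\frac{\delta}{T}\sum_{s=1}^T\|\boldsymbol v_s\|_2^2\le\delta. \tag{4}$$
By Markov's inequality, $\sum_kR_k^2\le1$ with probability at least $1-\delta$. On this event every $R_k$ is at most one, and (3) gives (1). $\square$

## 3 OUTER STEPS

This section records an extension and a comparison. Neither is needed for Theorem 1.1.

### 3.1 DOES THE NUMBER OF STEPS MATTER?

A union bound over time charges equally for every step, however short. Inequality (3) charges by length, so the same proof gives a bound that does not involve $T$. It also covers all blocks of consecutive steps at no extra cost.

**Proposition 3.1** (Total-length bound)**.** *In the setting of Theorem 1.1, suppose that $\sum_s\|\boldsymbol v_s\|_2\le L$ for some $L\ge1$. With probability at least $1-\delta$,*
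$$\max_{0\le r<t\le T}\|\mathbf w_t-\mathbf w_r\|_\infty\le1+\beta\sqrt{2\log(2L^2/\delta)}.$$

*Proof.* Take $c=\beta\sqrt{2\log(2L^2/\delta)}$ in Section 2.3, so that $\mathbb E[I_{s,k}]\le\delta/L^2$. The same segments also cover the segment from $\mathbf x_r(k)$ to $\mathbf x_t(k)$, so $|\mathbf w_t(k)-\mathbf w_r(k)|\le c+R_k$. Cauchy–Schwarz with weights $\|\boldsymbol v_s\|_2$ gives
$$\mathbb E\left[\sum_kR_k^2\right]\le L\sum_{s:\,\boldsymbol v_s\ne0}\ \sum_k\frac{\boldsymbol v_s(k)^2}{\|\boldsymbol v_s\|_2}\,\mathbb E[I_{s,k}]\le\frac{\delta}{L}\sum_s\|\boldsymbol v_s\|_2\le\delta.$$
Markov's inequality finishes the proof as before. $\square$

### 3.2 COMPARISON AND NUMERICAL EVALUATION

The shortest alternative that we can assemble from earlier work combines the union bound of Liu et al. (2022) with the row count in Karingula & Lovett (2026). Coordinates with $\sum_s|\boldsymbol v_s(k)|\le1$ have discrepancy at most one. Every other coordinate has $\sum_s\boldsymbol v_s(k)^2>1/T$, so there are fewer than $T^2$ of them. One then applies (2) to each of these coordinates at each of the $T+1$ times.

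That argument is also elementary. Our estimate (4) replaces its case distinction, its count, and its union bound by one expectation, and it saves a factor of order $T$ inside the logarithm.

Table 1: Three routes from Gaussian invariance to a dimension-free bound. The last column evaluates each bound at $\beta=2$, $T=10^6$, and $\delta=0.01$.

| Route | Steps after invariance | Bound | Value |
|---|---|---|---|
| Projection and trace (Aden-Ali, 2026; Anonymous, 2026) | Moment generating function, projection, Chernoff bound, exponential inequality, trace, union bound over coordinates and times | $\beta\sqrt{2\log(\mathrm eT(T+1)/\delta)}$ | 16.31 |
| Row counting | Gaussian tail, splitting the rows, bounding the small rows, counting the large rows, union bound over large rows and times | $\beta\sqrt{2\log(T^2(T+1)/\delta)}$ | 19.19 |
| Outer steps (this note) | Gaussian tail, covering, second moment | $1+\beta\sqrt{2\log(2T^2/\delta)}$ | 17.23 |

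Since $2T^2\le\mathrm eT(T+1)$, our bound never exceeds the original one by more than $1$. For fixed $\delta$, both have leading term $2\beta\sqrt{\log T}$, whereas row counting gives $\sqrt6\,\beta\sqrt{\log T}$.

## 4 CONCLUSION

The discrepancy guarantee of the Metropolis-adjusted logistic walk follows from detailed balance, a covering of a segment, and one second moment. After invariance, the proof uses only a tail bound for each scalar $\mathbf x_t(k)$ and the step bound $|\mathbf x_t(k)-\mathbf x_{t-1}(k)|\le|\boldsymbol v_t(k)|$. It therefore applies to any walk with these two properties, whatever the dependence among its coordinates.

The argument bypasses the subgaussian estimate of Anonymous (2026), which remains useful for other norms. Their results on the frequency of zero coefficients and their conjecture on the unadjusted walk are separate from Theorem 1.1, and we do not address them.

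## REPRODUCIBILITY STATEMENT

All proofs appear in full above. No experiments were run, and the values in Table 1 are evaluations of the displayed formulas.

## AI USE STATEMENT

The argument and text of this note were produced by an AI model.
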